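# Online Decision-Focused Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-focused learning judges a cost predictor by the decisions it induces. Its known online guarantees for misspecified models assume an oracle for a non-convex problem, and under standard lattice assumptions no polynomial-time algorithm can match them. We show that the oracle can be removed at the price of an arbitrarily small multiplicative factor. Fix $\delta>0$ and the number of vertices of the feasible polytope. Suppose that each round's $n$ covariates are a subgaussian vector plus Gaussian noise of comparable scale. An adaptive adversary chooses the law of that vector anew in every round, and also chooses the costs. We give a $\mathrm{poly}(n,T)$-time algorithm whose decision loss over $T$ rounds is at most $1+\delta$ times that of the best affine model, plus $\mathrm{poly}(n)\,T^{o(1)}$. It observes only the loss of its own decision, and it tracks drifting models without tuning. The main tool is an unsupervised procedure that lists, up to bounded error, all the thin slabs in which the algorithm's past mistakes concentrate.

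## 1 Introduction

In many operational problems a model predicts unknown costs from covariates, and a solver then optimizes against the prediction. When the model is misspecified, the most accurate predictor need not produce the best decisions. Decision-focused learning therefore selects the model by its decision loss (Elmachtoub and Grigas, 2022).

Capitaine et al. (2026) brought this idea to environments whose distribution changes over time. They prove static and dynamic regret bounds with a $T^{3/4}$ dependence on the horizon. Both of their algorithms call an oracle that nearly minimizes a non-convex objective, and the oracle's error is paid in every round.

The oracle hides a real obstruction. With two vertices and an affine model, the problem already contains agnostic learning of halfspaces. Under subexponential hardness of Learning with Errors, no polynomial-time algorithm then has regret $\mathrm{poly}(n)T^{1-c}$, even for i.i.d. standard Gaussian covariates (Diakonikolas et al., 2023; Tiegel, 2023). We ask how close a polynomial-time algorithm can come to the best model when both the costs and the distribution change adversarially.

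**Contributions.**

(i) We give an oracle-free algorithm whose loss is at most $(1+\delta)L^\star+\mathrm{poly}(n)T^{o(1)}$, where $L^\star$ is the loss of the best affine model. The covariate laws are unknown and need not have bounded density with respect to a common measure. If some model makes optimal decisions, the regret is $\mathrm{poly}(n)T^{o(1)}$, however inaccurate its cost predictions are.

(ii) The same algorithm competes with moving models. Each switch of the comparator costs $\mathrm{poly}(n)T^{o(1)}$, and an unknown path length $P_T$ costs $\mathrm{poly}(n)T^{o(1)}\sqrt{TP_T}$.

(iii) For i.i.d. data, we obtain a polynomial-time approximation scheme for cost-sensitive learning of functions of a fixed number of halfspaces, under every Gaussian-perturbed subgaussian distribution.

**Additional related work.** Online learning with perturbed covariates goes back to Rakhlin et al. (2011). Most later work bounds the density of the covariates with respect to one base measure (Haghtalab et al., 2021), and its efficient agnostic algorithms use an optimization oracle (Voitovych et al., 2026). Block and Simchowitz (2022) give a polynomial-time algorithm with logarithmic regret for realizable linear classification, and a polynomial regret bound under label corruption.

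Multiplicative guarantees have mainly been studied for i.i.d. data. For one halfspace, Awasthi et al. (2017) obtain a constant factor by localizing near the boundary, and Daniely (2015) obtains $1+\delta$ on the sphere by adding polynomial regression. We build on that combination. For $K$-class linear classifiers under the Gaussian law, Diakonikolas et al. (2026b) reach error $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\alpha$ in fully polynomial time.

The closest results concern functions of $k$ halfspaces. Diakonikolas et al. (2026c) obtain any constant factor under log-concave laws. Diakonikolas et al. (2026a) treat laws that are $\sigma$-smooth with respect to a Gaussian, in time quasi-polynomial in $1/(\sigma\alpha)$. For the perturbed distributions considered here, polynomial regression gives error $\mathrm{opt}+\alpha$ in time $n^{\mathrm{poly}(k/\alpha)}$ (Chandrasekaran et al., 2024, improving on Klivans and Meka, 2013). All of these assume a fixed distribution.

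**Outline.** Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees, and Section 4 discusses consequences and limits. The proofs are in the appendices.

**Notation.** $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^n$. $P_U$ is the orthogonal projection onto $U$, and $\Delta_K$ is the probability simplex, with vertices $\mathbf e_a$. We write $\nu(f)$ for the mean of $f$ under $\nu$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a seminorm $\varphi$, set $\|\varphi\|=\max_{\|x\|=1}\varphi(x)$. The letter $C$ denotes absolute constants that may differ between occurrences. Running times count real arithmetic, eigendecompositions and Gaussian draws as polynomial-time operations.

## 2 Framework

**Sequential decision-making.** Let $\mathcal W=\mathrm{Conv}(\mathsf w_1,\dots,\mathsf w_K)$, and let $\mathcal H_{t-1}$ be the full history before round $t$.

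1. Nature draws covariates $X_t\in\mathbb R^n$ and a cost vector $c_t$ from a joint law that may depend on $\mathcal H_{t-1}$.
2. The decision-maker sees $X_t$ and chooses a vertex $a_t\in[K]$.
3. The decision-maker incurs and observes $\ell_t(a_t)$, where
$$\ell_t(a)=\langle c_t,\mathsf w_a\rangle-\min_{\mathsf w\in\mathcal W}\langle c_t,\mathsf w\rangle .$$

We scale the costs so that $\ell_t\in[0,1]^K$. No other property of $\ell_t$ is used, so the results also apply to raw nonnegative costs.

**Comparators.** Let $\mathcal P_k$ be the set of policies $h:\mathbb R^n\to[K]$ whose value is determined by membership in $k$ open or closed affine halfspaces. A cost model $g(\theta,\cdot)$ induces the policy
$$h_\theta(x)=\arg\min_a\langle g(\theta,x),\mathsf w_a\rangle,$$
with ties broken by index. If $g(\theta,\cdot)$ is affine, then $h_\theta\in\mathcal P_k$ with $k=\binom K2$. A sequence $(h_t)$ is *predictable* if each $h_t$ is determined by $\mathcal H_{t-1}$.

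We make one assumption, with known parameters $\kappa\ge1$ and $\sigma\in(0,1]$.

**H1.** *Given $\mathcal H_{t-1}$, the law of $X_t$ is at most $1/\sigma$ times the law of $Z+G$, for some random vector $Z$ independent of $G$ such that*
$$\mathbb E\exp(\langle w,Z\rangle^2/\kappa^2)\le2\quad\text{for every unit vector }w.$$

We call the law of such a sum $Z+G$ a *reference law*. It is unknown and may change in every round, and the coordinates of $Z$ may be dependent. The parameter $\kappa$ is a signal-to-noise ratio. The parameter $\sigma$ allows a further adversarial reweighting; the main case is $\sigma=1$.

For the linear model with unit parameters, H1 implies the margin assumption of Capitaine et al. (2026). It holds in their Gaussian example. Appendix A shows that it also allows families of laws that no single base measure dominates up to a subexponential factor.

## 3 An oracle-free algorithm for decision-focused learning

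**On learning from costly rounds only.** We call round $t$ *charged* with probability $\ell_t(a_t)$, and we update only on charged rounds. Their expected number equals the expected loss. A small constant regret per charged round therefore yields a multiplicative guarantee. To keep the importance weights bounded, we never play an action of very small probability, as in Allenberg et al. (2006).

**On the choice of features.** Low-degree polynomials approximate a halfspace when few points lie near its boundary and the tails are light. The charged rounds may be a tiny, adversarially selected part of the data, so both conditions can fail on them. We repair these failures from the covariates alone. After every epoch of $N$ charged rounds, we compute two objects from the epoch's empirical law $\nu$.

The first is a list $\mathcal N$ of polynomial size that comes within a constant distance of every vector in
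$$\{v:\ \nu(|\langle v,x\rangle-b|\le1)\ge\epsilon\ \text{ for some }b\}.$$
If mistakes concentrate near a boundary of the comparator, this list contains an estimate of that boundary at the matching scale. The scale can halve only logarithmically many times.

Computing $\mathcal N$ is a form of list-decodable regression (Karmalkar et al., 2019). We solve it by adding fresh noise to the data and finding the directions in which that noise can be predicted. This combines denoising score matching (Vincent, 2011) with dimension reduction by Fisher information (Zahm et al., 2022). Only logarithmically many such directions exist, in analogy with the lemma of Chang (2002).

The second object is a subspace $U$ of polylogarithmic dimension outside which $\nu$ has light tails. Its construction uses the link between sum-of-squares relaxations and Talagrand's comparison theorem found by Diakonikolas et al. (2025).

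These objects define a dictionary $\mathcal D_j$ of features with values in $[-1,1]$ for epoch $j$. Appendix C specifies it, along with the parameters $A$ and $N$.

> **Algorithm 1.** Set $\gamma=\delta/(4K)$. For each epoch $j=1,2,\dots$:
>
> 1. Start exponential weights afresh on the experts $x\mapsto\pm KA\,f(x)\mathbf e_a$, for $f\in\mathcal D_j$ and $a\in[K]$.
> 2. Until $N$ rounds have been charged in this epoch:
>    - Observe $X_t$. Let $y_t$ be the weighted mean of the experts at $X_t$, and let $p_t$ be its Euclidean projection onto $\Delta_K$.
>    - Play $a_t\sim\bar p_t$, where $\bar p_t(a)\propto p_t(a)\mathbf 1\{p_t(a)\ge\gamma\}$.
>    - With probability $\ell_t(a_t)$, charge the round. In that case set $\hat\ell_t=\gamma\,\mathbf e_{a_t}/\bar p_t(a_t)$, and update the weights with the linearization at $y_t$ of $F_t(y)=\langle\hat\ell_t,y\rangle+\mathrm{dist}(y,\Delta_K)$.
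> 3. Compute $U_j$ (Lemma 2) and $\mathcal N_j$ (Lemma 6) from the charged covariates.

The distance penalty in $F_t$ follows Cutkosky and Orabona (2018). If the algorithm ever exceeds its time budget, it takes $p_t$ uniform from then on.

### 3.1 Fixed and switching comparators

**Theorem 1.** *Assume H1, and let $\delta\in(0,1]$ and $k\ge1$. Put $M=3nT/\sigma$ and $L=\ln M$. There is an exponent $E\le\mathrm{poly}(kK\kappa/\delta)$ such that Algorithm 1 runs in time $M^E$ and, for every predictable sequence $(h_t)$ in $\mathcal P_k$,*
$$\mathbb E\sum_{t=1}^T\ell_t(a_t)\le(1+\delta)\,\mathbb E\sum_{t=1}^T\ell_t(h_t(X_t))+\Gamma\,(1+\mathbb E S_T).$$
*Here $S_T=\#\{t<T:h_{t+1}\ne h_t\}$ and*
$$\Gamma=n^{E}\exp\big(E\sqrt L\,\ln(2L)\big).$$

For fixed $k,K,\kappa,\delta$, the time is polynomial and $\Gamma=\mathrm{poly}(n)(T/\sigma)^{o(1)}$. Against a fixed model with loss $L^\star$, the ordinary regret is at most $\delta L^\star+\Gamma$. Unlike the algorithms of Capitaine et al. (2026), ours is improper: it plays feasible vertices, but they need not come from one affine model.

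### 3.2 Drifting comparators

Let $\mathsf d(h,h')$ be the supremum of $\mathbb P(h(X)\ne h'(X))$ over the laws allowed by H1. This is a pseudometric.

**Theorem 2.** *In the setting of Theorem 1, let $P_T=\mathbb E\sum_{t<T}\mathsf d(h_t,h_{t+1})$. Then*
$$\mathbb E\sum_{t=1}^T\ell_t(a_t)\le(1+\delta)\,\mathbb E\sum_{t=1}^T\ell_t(h_t(X_t))+\Gamma+3\sqrt{\Gamma TP_T}.$$

The algorithm does not need to know $P_T$. For the model $g(\theta,X)=X\theta$ with unit parameters, $P_T$ is at most $CK^2\kappa/\sigma$ times the expected Euclidean path length of $(\theta_t)$, as shown in Appendix A. Up to $T^{o(1)}$, the additive term thus has the order $\sqrt{T(1+P_T)}$ familiar from convex problems.

## 4 Consequences and limits

**Independent data.** Theorem 1 gives a batch approximation scheme.

**Corollary 3.** *Let $(X,\ell)$ have a fixed law whose marginal satisfies H1, and let $\mathrm{opt}=\inf_{h\in\mathcal P_k}\mathbb E\,\ell(h(X))$. For $\alpha\in(0,1)$, one can compute from i.i.d. examples a randomized policy with expected loss at most $(1+\delta)\,\mathrm{opt}+\alpha$, in time $(2n/(\sigma\alpha))^{\mathrm{poly}(kK\kappa/\delta)}$.*

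In contrast with polynomial regression, the exponent does not depend on $\alpha$.

**The multiplicative factor is necessary.** A polynomial-time version of Theorem 1 with $\delta=0$ would learn halfspaces under the Gaussian law to error $\mathrm{opt}+\alpha$ in time $\mathrm{poly}(n/\alpha)$. This is impossible under subexponential hardness of Learning with Errors (Diakonikolas et al., 2023).

**A margin condition alone is unlikely to suffice.** Take any labelled distribution on the unit ball, and let $\rho=1/\mathrm{poly}(n)$. With probability $\rho$, present one of its points plus $\rho G$, with the zero-one loss. Otherwise present $G$, with zero losses. Every one-dimensional marginal is then subgaussian with density at most one. Extending Theorem 1 to such laws would give a $1+\delta$ approximation for halfspaces under arbitrary distributions with inverse-polynomial perturbation. We know of no algorithm with any constant factor for that problem. This is evidence, and not a proved lower bound.

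## 5 Conclusion

For a fixed decision problem with perturbed subgaussian covariates, every competitive ratio above one is achievable in polynomial time, even when costs and distributions change adaptively. Ratio one is not, under a standard hardness assumption. Our exponent is large, so the algorithm is not practical as it stands. It remains open whether $\Gamma$ can be made polylogarithmic in $T$, and which polytopes with exponentially many vertices admit a similar guarantee.

## A H1 holds for arbitrarily shifting Gaussians

Suppose that $X_t\sim\mathrm N(m_t,\Sigma_t)$ given the past, with $\|m_t\|\le\kappa_0$ and $I\preceq\Sigma_t\preceq\kappa_0^2I$. Taking $Z\sim\mathrm N(m_t,\Sigma_t-I)$ gives H1 with $\kappa=3\kappa_0$ and $\sigma=1$. Mixtures of these laws satisfy H1 as well.

This family contains all $2^n$ centered diagonal Gaussians with variances in $\{1,4\}$. The pointwise maximum of their densities has integral $c^n$ for a constant $c>1$. Any common base measure therefore needs an exponentially large density bound.

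Now let $X$ be a matrix and $g(\theta,X)=X\theta$, with $\|\theta\|=\|\theta'\|=1$. For each pair of vertices, $h_\theta$ and $h_{\theta'}$ use homogeneous halfspaces whose unit normals $w,w'$ make the same angle $\phi$ as $\theta,\theta'$. We may assume $\phi\le\pi/4$. Write $w'=w\cos\phi+w^\perp\sin\phi$. Disagreement implies
$$|\langle w,X\rangle|\le|\langle w^\perp,X\rangle|\tan\phi .$$
Under a reference law, conditioning on $Z$ and $\langle w^\perp,G\rangle$ bounds its probability by $C\kappa\phi$. Hence $\mathsf d(h_\theta,h_{\theta'})\le CK^2\kappa\|\theta-\theta'\|/\sigma$.

## B Background

We use three published results.

**(B1) Talagrand's comparison theorem** (Liaw et al., 2017, Theorem 4.1). Suppose $\mathbb E\exp(\langle w,X\rangle^2/\kappa^2)\le2$ for all unit $w$. For every seminorm $\varphi$ and $u\ge1$,
$$\mathbb P\big(\varphi(X)>C\kappa(\mathbb E\varphi(G)+u\|\varphi\|)\big)\le e^{-u^2}.$$

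**(B2) Bernstein's inequality** (Boas, 1954, Chapter 11). If $f(s)=\sum_jc_je^{\mathrm i\tau_js}$ is a finite sum with real $|\tau_j|\le\tau$, then $\sup|f^{(J)}|\le\tau^J\sup|f|$.

**(B3) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $m$ experts, $N$ rounds and linear losses in an interval of length $b$, a suitable fixed learning rate gives regret at most $b\sqrt{N\ln(m)/2}$.

## C Parameters and dictionary

Define the following parameters in order, taking each constant $C$ large enough in terms of the earlier ones:
$$\epsilon=\frac{\delta^2}{112kK},\qquad R_1=C\kappa\epsilon^{-3/2},\qquad R_2=\frac{288R_1}{\epsilon},\qquad R=R_1+R_2+1,\qquad s=\frac1R,$$
$$\omega=\frac C\epsilon,\qquad\Omega=k\omega R,\qquad J=\lceil C\kappa^2\Omega^2\rceil,\qquad\Lambda=J^3\sqrt L,\qquad D=\lceil J\Lambda\rceil,$$
$$B=\frac{48M^{16/\epsilon}}\epsilon,\qquad H=\frac{25L}\epsilon,\qquad\vartheta=\frac{\epsilon}{20kHL^2},\qquad r=\frac{2L^{2J}}\vartheta,$$
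$$A=(8\Omega\Lambda r)^D(\Omega\Lambda n)^J,\qquad N_0=\lceil A^C\rceil,\qquad N=\lceil A^C\rceil N_0 .$$
Below, "poly" means $\mathrm{poly}(kK\kappa/\delta)$. We have $J\le\mathrm{poly}$, $1+\log_2B\le H$, and
$$\ln A\le CJ^5\sqrt L\ln(2L)+J\ln n\le CJ^5L.\tag{1}$$

**Monomials.** Write $[z]_c$ for $z$ clipped to $[-c,c]$. Let $U$ be a subspace of dimension at most $r$, with an orthonormal basis $(u_i)$. Then $\mathcal M(U)$ consists of all products of at most $D$ factors $[\langle u_i,x\rangle/\Lambda]_1$ and at most $J$ factors $[x_i/\Lambda]_1$. It has at most $A$ elements.

**Denoising features.** Put $m=\lceil8/\epsilon\rceil$. The set $\mathcal F(\hat v,U)$ consists of the functions
$$f(x)\cos(l\langle\hat v,x\rangle/m),\qquad f(x)\sin(l\langle\hat v,x\rangle/m),\qquad f\in\mathcal M(U),\quad0\le l<m.$$

**A smooth step.** Let $\psi$ be the Fejér mean of order $\lceil CR\Lambda/\epsilon\rceil$ of the $8R\Lambda$-periodic indicator of $(0,4R\Lambda)$. It takes values in $[0,1]$. The quadratic decay of the Fejér kernel gives
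$$|\psi(z)-\mathbf 1\{z>0\}|\le\epsilon\qquad\text{for }1/4\le|z|\le3R\Lambda.\tag{2}$$
Its frequencies lie in a set $\mathcal T\subset[-\omega,\omega]$ that contains $0$ and has size at most $CR\Lambda/\epsilon$.

**Running subspaces.** For each interval $I=\{j_0,\dots,j_1\}\subset[T]$ of epoch indices, set $V^I_{j_0}=\{0\}$. To obtain $V^I_{j+1}$ from $V^I_j$, repeatedly add a unit vector $w$, orthogonal to the current space, such that
$$\sum_{i=j_0}^j\|P_{U_i}w\|^2>\vartheta|I|,$$
until none exists. This is an eigenvector computation. Lemma 2 gives $\dim U_i\le2L^{2J}$, so summing over the added vectors gives $\dim V^I_j\le r$.

**Dictionary.** An *anchor* for epoch $j$ is a function $[\langle\hat v,x\rangle-\hat b]_{2R\Lambda}$ with
$$\hat v\in\{0\}\cup\mathcal N_1\cup\dots\cup\mathcal N_{j-1},\qquad\hat b\in\tfrac14\mathbb Z,\qquad|\hat b|\le2B\sqrt n\Lambda.$$
The dictionary $\mathcal D_j$ consists of all functions $f\cos\langle\tau,\mathbf a\rangle$ and $f\sin\langle\tau,\mathbf a\rangle$. Here $\mathbf a$ is a $k$-tuple of anchors, $\tau\in\mathcal T^k$, and $f\in\mathcal M(V^I_j)$ for some $I\ni j$.

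## D Proofs

### D.1 Proofs of preliminary lemmas

#### D.1.1 Regularity of the covariates

**Lemma 1.** *With probability at least $1-1/M$, we have $\|X_t\|\le\sqrt n\Lambda$ for all $t$, and each inequality in the following three families fails at no more than $N_0$ of the points $x=X_1,\dots,X_T$.*

*(a) For a seminorm $\varphi$ such that $\varphi^{2J}$ is a polynomial,*
$$\varphi(x)\le C\kappa\big(\mathbb E\varphi(G)+\sqrt L\|\varphi\|\big).$$

*(b) Let $\|\hat v\|\le R_1B$, $\dim U\le r$ and $\Pi=P_{\hat v^\perp}$. Let $w_1,\dots,w_q\in\hat v^\perp$ be orthonormal. Let $f_1,\dots,f_q$ be linear combinations of $\mathcal F(\hat v,U)$ with coefficients in $[-A,A]$. Then*
$$\Phi(x):=\sum_{i\le q}\mathbb E_{G'}\big[2\langle w_i,G'\rangle f_i(x+s\Pi G')-f_i(x+s\Pi G')^2\big]\le2s^2q+13L.$$

*(c) Let $\|v_i\|\le B$ and $|b_i|\le2B\sqrt n\Lambda$ for $i\le q$. Suppose that $d_i=\mathrm{dist}(v_i,\mathrm{span}(v_1,\dots,v_{i-1}))\ge48/\epsilon$, and put $\lambda_i=\ln(\epsilon d_i/24)$. Then*
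$$\sum_{i\le q}\lambda_i\mathbf 1\{|\langle v_i,x\rangle-b_i|\le1\}\le\epsilon q/12+4L.$$

*Proof.* The norm bound fails with probability at most $M^{-3}$, by a union bound over rounds and coordinates. We next show that each single inequality holds, with slack one, with probability at least $1-M^{-3}$ under any reference law.

For (a), normalize $\|\varphi\|=1$ and apply (B1).

For (b), write
$$\Pi G+s\Pi G'=\sqrt{1+s^2}\,g,\qquad\Pi G'=\varsigma g+\sqrt{1-\varsigma^2}\,g',\qquad\varsigma^2=\frac{s^2}{1+s^2},$$
where $g,g'$ are independent standard Gaussians in $\hat v^\perp$. The values $f_i=f_i(Z+G+s\Pi G')$ do not depend on $g'$. Put $g_i=\langle w_i,g\rangle$. By Jensen's inequality and integration over $g'$,
$$\mathbb Ee^{\Phi(Z+G)/4}\le\mathbb E\prod_ie^{\varsigma g_if_i/2-f_i^2/8}\le\mathbb E\prod_ie^{\varsigma^2g_i^2/2}=(1+s^2)^{q/2}.$$
Hence $\Phi\le2s^2q+12L$ with the required probability.

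For (c), enlarge each indicator to the piecewise linear function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Given $Z$ and the earlier forms, the $i$th form is Gaussian with standard deviation $d_i$. The conditional mean of the exponential of the $i$th term is thus at most
$$1+e^{\lambda_i}\cdot2/d_i=1+\epsilon/12.$$
The enlarged sum is therefore at most $\epsilon q/12+3L$ with the required probability.

Each family has a subfamily of size at most $e^p$, with $p=\lceil A^C\rceil$, that approximates all of its left sides within one on the ball of radius $\sqrt n\Lambda$.

- In (a), take a net of the normalized forms $\varphi^{2J}$ in the supremum norm on the sphere, at accuracy $(\sqrt n\Lambda)^{-2J}$. These forms lie in a space of dimension at most $n^{2J}$. The resulting change in $\mathbb E\varphi(G)$ is at most one and is absorbed in $C$.
- In (b) and (c), fix $q$ and $\dim U$. Treat all the vectors, matrices, weights and coefficients as parameters. There are at most $A^C$ of them, and their ranges and Lipschitz constants are at most $(AB)^C$. Moreover $\ln B\le A$.

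By H1, a fixed member of the subfamily fails in a given round with conditional probability at most $M^{-2}$. The probability that some member fails in $p+3$ rounds is at most $e^p(TM^{-2})^{p+3}\le M^{-3}$. Take $N_0\ge p+3$. ∎

From now on we work on this event, and $\nu$ is the empirical law of **any** $N$ of the covariates. For a seminorm as in (a), the exceptional points contribute at most $\sqrt n\Lambda\|\varphi\|(N_0/N)^{1/(2J)}\le\|\varphi\|$ to its $L^{2J}(\nu)$ norm. So there is an absolute constant $C_1\ge1$ with
$$\|\varphi(x)\|_{2J}\le C_1\kappa\big(\mathbb E\varphi(G)+\sqrt L\|\varphi\|\big).\tag{3}$$
Put $\beta=8C_1\kappa\sqrt J$. For every unit $w$ and every subspace $W$, it follows that
$$\|\langle w,x\rangle\|_{2J}\le\beta\sqrt L,\qquad\nu(\|P_Wx\|^2)\le C\kappa^2(\dim W+L).\tag{4}$$
Finally, let $Y=x$ or $Y=x+s\Pi G'$, with $x\sim\nu$. By (a), (1) and $\Lambda^2=J^6L$,
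$$\mathbb P(|\langle w,Y\rangle|>\Lambda)\le N_0/N+2e^{-\Lambda^2/8}\le A^{-5}\quad\text{for every unit }w.\tag{5}$$

#### D.1.2 Tails and approximation

**Lemma 2.** *In time $M^{\mathrm{poly}}$ one can compute a subspace $U$ with $\dim U\le2L^{2J}$ such that, under $\nu$,*
$$\|\langle e,x\rangle\|_{2J}\le\beta\|e\|\quad\text{for all }e\perp U.$$

*Proof.* A *pseudo-expectation* on a subspace is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2J$ in a variable $e$ of that subspace. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[(\|e\|^2-1)f]=0$ whenever the degrees allow. Evaluation at a unit vector is an example.

Put $p(x)=\tilde{\mathbb E}\langle e,x\rangle^{2J}$ and $Q=\tilde{\mathbb E}ee^\top$. The matrix $Q$ is positive semidefinite with trace one. The second derivative of $p$ in a direction $w$ is a positive multiple of $\tilde{\mathbb E}(\langle e,x\rangle^{J-1}\langle e,w\rangle)^2$. Thus $p$ is convex, nonnegative, even and homogeneous, and $p^{1/(2J)}$ is a seminorm. Also $\mathbb Ep(G)\le(2J)^J$.

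For unit $x$ and $l<J$,
$$\tilde{\mathbb E}\big[\langle e,x\rangle^{2l}-\langle e,x\rangle^{2l+2}\big]=\tilde{\mathbb E}\big[\langle e,x\rangle^{2l}\|e-\langle e,x\rangle x\|^2\big]\ge0,$$
so $p(x)\le\|Q\|_{\rm op}$. By (3),
$$\|Q\|_{\rm op}\le2L^{-J}\quad\text{implies}\quad\nu(p)\le(\beta/2)^{2J}.\tag{6}$$

Start from $U=\{0\}$. Maximize $\nu(p)$ over pseudo-expectations on $U^\perp$, to additive accuracy one, by semidefinite programming. If the value found is at most $(\beta/2)^{2J}$, stop; the desired bound then holds. Otherwise add to $U$ the eigenvectors of $Q$ with eigenvalue above $L^{-J}$, and repeat. Each iteration adds at most $L^J$ vectors.

Suppose that $\lceil L^J\rceil$ iterations add vectors. The large eigenspaces of the successive matrices $Q$ are mutually orthogonal. The average of these pseudo-expectations therefore has $\|Q\|_{\rm op}\le2L^{-J}$, which contradicts (6). ∎

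**Lemma 3.** *Let $Y$ satisfy (5), and let $\dim U\le r$. Let $e_1,\dots,e_k$ have norm at most $R$ and satisfy $\|\langle P_{U^\perp}e_i,Y\rangle\|_{2J}\le2\beta R$. Let $\Psi(z)=\sum_\tau c_\tau e^{\mathrm i\langle\tau,z\rangle}$ be a real-valued finite sum on $\mathbb R^k$ with*
$$|\Psi|\le7,\qquad\|\tau\|_\infty\le\omega,\qquad\sum_\tau|c_\tau|\le2^{D/2}.$$
*For any $\mathbf a:\mathbb R^n\to\mathbb R^k$, the variable $\Psi(\mathbf a(Y)+(\langle e_i,Y\rangle)_i)$ is within $10\cdot2^{-J}$ in $L^2$ of a linear combination of the functions $f\cos\langle\tau,\mathbf a\rangle$ and $f\sin\langle\tau,\mathbf a\rangle$, $f\in\mathcal M(U)$. Its coefficients have $\ell_1$ norm at most $A$.*

*Proof.* Put $z'_i=\langle P_Ue_i,Y\rangle$, $z''_i=\langle P_{U^\perp}e_i,Y\rangle$ and $T_l(y)=\sum_{j<l}(\mathrm iy)^j/j!$. Consider
$$\mathrm{Re}\sum_\tau c_\tau e^{\mathrm i\langle\tau,\mathbf a\rangle}\,T_D(\langle\tau,z'\rangle)\,T_J(\langle\tau,z''\rangle).\tag{7}$$
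Expand $z'$ in the variables $\langle u_i,Y\rangle/\Lambda$ and $z''$ in the variables $Y_i/\Lambda$, and then clip these variables. The result has the required form, with coefficient norm at most
$$2e^2\,2^{D/2}(\Omega\Lambda\sqrt r)^D(\Omega\Lambda\sqrt n)^J\le A.$$

By (5), outside an event of probability $(2n+k)A^{-5}$, no clipping occurs and $|z_i'|\le R\Lambda$ for all $i$. On the exceptional event the error is at most $A+7$, which contributes at most $2^{-J}$ in $L^2$.

If $T_D$ is replaced by the exponential, (7) becomes the Taylor polynomial of $y\mapsto\Psi(\mathbf a+z'+yz'')$, evaluated at $y=1$. By (B2), its error is at most $7(\omega\sum_i|z_i''|)^J/J!$. The $L^2$ norm of this error is at most
$$7(2e\beta\Omega/J)^J\le7\cdot2^{-J}.$$
The same estimate gives $\|T_J(\langle\tau,z''\rangle)\|_2\le2$.

Outside the exceptional event, $T_D(\langle\tau,z'\rangle)$ differs from the exponential by at most $(e\Omega\Lambda/D)^D\le2^{-D}$. Restoring it costs at most $2\cdot2^{-D/2}\le2\cdot2^{-J}$. ∎

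#### D.1.3 Listing the slabs

Define
$$\mathcal B(c,p)=\{v:\ \nu(|\langle v,x\rangle-b|\le c)\ge p\text{ for some }b\}.$$
This set is closed and star-shaped about $0$, and it equals $c\,\mathcal B(1,p)$. Membership can be tested by sorting.

**Lemma 4.** *Given $\|\hat v\|\le R_1B$, one can list $M^{\mathrm{poly}}$ vectors, in time $M^{\mathrm{poly}}$, with the following property. Every $v\in\mathcal B(1,\epsilon)$ with $\|v-\hat v\|\le R$ is within distance $R_1$ of a listed vector in $\mathcal B(R_1,\epsilon/2)$. The procedure fails with probability at most $M^{-2-45/\epsilon}$.*

*Proof.* Take $U$ from Lemma 2, and let $Y=x+s\Pi G'$ with $x\sim\nu$ and $\Pi=P_{\hat v^\perp}$. Write $f_c$ for the combination of $\mathcal F(\hat v,U)$ with coefficient vector $c$. For $w\perp\hat v$, define
$$\mathcal I(w)=\max_c\Big\{\mathbb E\big[2\langle w,G'\rangle f_c(Y)-f_c(Y)^2\big]-\|c\|^2/A^2\Big\}.$$
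This is the value of a ridge regression, so it is a quadratic form in $w$. Rescaling $c$ gives
$$\big(\mathbb E\langle w,G'\rangle f_c(Y)\big)^2\le\mathcal I(w)\big(\mathbb Ef_c(Y)^2+\|c\|^2/A^2\big).\tag{8}$$

The regression involves only means of variables with variance at most one, and the inverse of its regularized Gram matrix has norm at most $A^2$. Sampling and taking medians therefore estimates $\mathcal I$ within $s^2$ in operator norm, with the stated time and failure probability. Let $W$ be spanned by the eigenvectors of the estimate with eigenvalue above $5s^2$.

*The space $W$ is small.* Let $w_1,\dots,w_q$ be these eigenvectors. For each of them the maximum is nonnegative and the expectation is at most one, so the maximizer has $\|c\|\le A$. Apply Lemma 1(b) to the maximizers. Since $\Phi\le q$ everywhere,
$$4s^2q\le\sum_i\mathcal I(w_i)\le\nu(\Phi)\le2s^2q+13L+qN_0/N\le3s^2q+13L.$$
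Hence $\dim W\le13R^2L$.

*The space $W+\mathbb R\hat v$ nearly contains $v$.* Choose $b$ with $\nu(|\langle v,x\rangle-b|\le1)\ge\epsilon$. Consider the rescaled Fejér kernel and its centered primitive,
$$\phi(y)=\Big(\frac{\sin(y/2)}{m\sin(y/(2m))}\Big)^2,\qquad\Psi(y)=\int_0^y\Big(\phi(z)-\frac1m\Big)dz.$$
The kernel has period $2\pi m$ and mean $1/m$, and it is at least $4/\pi^2$ on $[-\pi,\pi]$. Thus $\Psi$ is a trigonometric polynomial with frequencies $l/m$ for $|l|<m$. Its coefficient norm is at most $2m$, and $|\Psi|\le2\pi$.

Since $s\|\Pi v\|\le1$, the noise $s\langle v,\Pi G'\rangle$ has modulus at most two with probability at least $0.95$. Therefore
$$\mathbb E\Psi'(\langle v,Y\rangle-b)\ge0.95\cdot4\epsilon/\pi^2-\epsilon/8\ge\epsilon/4.$$
For a unit $w\perp W+\mathbb R\hat v$, Gaussian integration by parts now gives
$$\big|\mathbb E\langle w,G'\rangle\Psi(\langle v,Y\rangle-b)\big|\ge s\epsilon|\langle w,v\rangle|/4.$$

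Apply Lemma 3 in one variable to $\Psi(\cdot-b)$, with $\mathbf a(Y)=\langle\hat v,Y\rangle$ and $e_1=v-\hat v$. Its moment hypothesis follows from Lemma 2 and $\beta\ge\sqrt{2J}$. We obtain an approximant $f_c$ with $\|c\|\le A$ and $L^2$ error at most $s$. As $\mathcal I(w)\le6s^2$, inequality (8) bounds the left side of the last display by
$$s+\sqrt6\,s\sqrt{(2\pi+1)^2+1}\le20s.$$
It follows that $\mathrm{dist}(v,W+\mathbb R\hat v)\le80/\epsilon$.

*Discretization.* Let $W_0$ be spanned by the top $\min(n,\lceil L\rceil)$ eigenvectors of $\nu(xx^\top)$. By (4), $\|\langle e,x\rangle\|_2\le C\kappa\|e\|$ for $e\perp W_0$. Put
$$W'=W+\mathbb R\hat v+W_0,\qquad q'=\lceil16R^2L\rceil\ge\dim W'.$$
List all vectors $\hat v+z$ with $z\in W'$ and $\|z\|\le R+1$, such that the coordinates of $z$ in a fixed orthonormal basis are multiples of $1/\sqrt{q'}$. A volume bound gives at most $(CR)^{q'}=M^{\mathrm{poly}}$ of them.

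Round the coordinates of $P_{W'}(v-\hat v)$ to adjacent multiples, independently and without bias. The rounding error $\xi$ has norm at most one. By (4),
$$\mathbb E\,\nu(\langle\xi,x\rangle^2)\le\nu(\|P_{W'}x\|^2)/q'\le C\kappa^2.$$
So some listed $v'$ has $\|v-v'\|\le C/\epsilon$ and $\|\langle v-v',x\rangle\|_2\le C\kappa/\epsilon$. Chebyshev's inequality and the choice of $R_1$ give $v'\in\mathcal B(R_1,\epsilon/2)$. ∎

**Lemma 5.** *The set $\mathcal B(1,\epsilon/2)$ lies in the ball of radius $B$ about $0$. It is covered by at most $M^{45/\epsilon}$ balls of radius $144/\epsilon$.*

*Proof.* Let $v_1,\dots,v_q$ belong to this set and satisfy the hypotheses of Lemma 1(c). Averaging that inequality under $\nu$ gives
$$(\epsilon/2-N_0/N)\sum_i\lambda_i\le\epsilon q/12+4L.$$
Since $\lambda_i\ge\ln2$ and $N_0/N\le\epsilon/8$, we get
$$\sum_i\lambda_i\le16L/\epsilon.\tag{9}$$
A single vector of norm exactly $B$ would violate (9). As the set is star-shaped, the first claim follows.

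The rest is a covering argument in the style of Lorentz (1966). Choose $v_1,v_2,\dots$ in the set, each as far as possible from the span of the earlier ones. Stop when this distance is below $48/\epsilon$. The distances $d_i$ are nonincreasing.

For $l\ge0$, put $\varrho_l=48\cdot2^l/\epsilon$ and $q_l=\#\{i:d_i\ge\varrho_l\}$. The whole set is within $\varrho_l$ of a subspace of dimension $q_l$. By projecting onto that subspace, its intersection with any ball of radius $3\varrho_{l+1}$ is covered by $7^{q_l}$ balls of radius $3\varrho_l$.

One ball suffices for large $l$. Descending to $l=0$ uses at most $7^{\sum_lq_l}$ balls. Finally, $\sum_lq_l\le\sum_i\lambda_i/\ln2$, and (9) gives the stated count. ∎

**Lemma 6.** *In time $M^{\mathrm{poly}}$, and with failure probability at most $M^{-2}$, one can compute a set $\mathcal N$ of at most $M^{45/\epsilon}$ vectors such that every $v\in\mathcal B(1,\epsilon)$ is within distance $R$ of $\mathcal N$.*

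*Proof.* Start with $\mathcal N=\{0\}$ and apply Lemma 4 to each member in turn. Add a listed vector if it lies in $\mathcal B(R_1,\epsilon/2)$ and is at distance more than $R_2$ from every current member. Lemma 5, scaled by $R_1$, bounds both the number of members and their norms.

At termination, any $v\in\mathcal B(1,\epsilon)$ within $R$ of $\mathcal N$ is in fact within $R_1+R_2=R-1$ of $\mathcal N$. Given an arbitrary $v\in\mathcal B(1,\epsilon)$, walk along the segment from $0$ to $v$ in steps of length at most one. The segment stays in $\mathcal B(1,\epsilon)$, so the claim follows by induction. ∎

#### D.1.4 Carrying tail information across epochs

Let $\nu_j$ be the empirical law of the charged covariates in a completed epoch $j$.

**Lemma 7.** *Let $I$ be an interval of completed epochs, and let $e\in\mathbb R^n$. Write $e^{(j)}$ for the projection of $e$ onto $(V^I_j)^\perp$. Then*
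$$\|\langle e^{(j)},x\rangle\|_{L^{2J}(\nu_j)}\le2\beta\|e\|$$
*for all but $20L^2\vartheta|I|+5L$ epochs $j\in I$.*

*Proof.* Normalize $\|e\|=1$. By Lemma 2 and (4), the left side is at most $\beta+\beta\sqrt L\|P_{U_j}e^{(j)}\|$. An exceptional epoch therefore has $\|P_{U_j}e^{(j)}\|>L^{-1/2}$.

The spaces $V^I_j$ increase with $j$. Split $I$ into at most $5L$ runs on which $\lfloor4L\|e^{(j)}\|^2\rfloor$ is constant. If $l$ is the last epoch of the run containing $j$, then
$$\|e^{(j)}-e^{(l)}\|^2=\|e^{(j)}\|^2-\|e^{(l)}\|^2\le1/(4L).$$
Each exceptional $j$ in this run thus has $\|P_{U_j}e^{(l)}\|^2\ge1/(4L)$. The definition of $V^I_l$ gives
$$\sum_{j\in I,\,j<l}\|P_{U_j}e^{(l)}\|^2\le\vartheta|I|.$$
So each run contains at most $4L\vartheta|I|+1$ exceptional epochs. ∎

### D.2 Proof of Theorem 1

The event of Lemma 1 holds, and all calls to Lemma 6 succeed, with probability at least $1-2/M\ge1-1/T$. Steps 1 to 3 are deterministic statements on this event.

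**Step 1: most epochs have suitable anchors.** Fix an interval $I$ of completed epochs and a policy $h\in\mathcal P_k$. Consider one of its halfspaces, given by the sign of $u(x)=\langle w,x\rangle-b$ with $\|w\|=1$. We may assume $|b|\le\sqrt n\Lambda+1$ without changing its value on any covariate.

Let $\rho_j$ be the largest $\rho\ge0$ with $\nu_j(\rho|u|\le1)\ge\epsilon$. Lemma 5 gives $\rho_j\le B$. By Lemma 6, $\rho_jw$ is within $R$ of $\mathcal N_j$.

Go through $I$ in order, maintaining a pair $(\rho,\hat v)$ that starts at $(1,0)$. Call epoch $j$ a *record* if $\rho_j>2\rho$. After a record, set $\rho=\rho_j$ and choose $\hat v\in\mathcal N_j$ within $R$ of $\rho w$. There are fewer than $H$ records. The residual $e=\rho w-\hat v$ takes at most $H$ values, all of norm at most $R$.

In an epoch that is not a record, $\nu_j(\rho|u|<1/2)\le\epsilon$. Choose $\hat b\in\frac14\mathbb Z$ within $1/8$ of $\rho b$. The anchor defined by $\hat v$ and $\hat b$ is available in epoch $j$. Put
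$$z(x)=[\langle\hat v,x\rangle-\hat b]_{2R\Lambda}+\langle e,x\rangle.$$
Whenever $\rho|u(x)|\ge1/2$ and $|\langle e,x\rangle|\le R\Lambda$,
$$\operatorname{sign}z(x)=\operatorname{sign}u(x),\qquad1/4\le|z(x)|\le3R\Lambda.\tag{10}$$
By (5), this holds outside a set of $\nu_j$-mass $2\epsilon$.

Do this for all $k$ halfspaces. Call $j\in I$ *good* if it is a record for none of them and the bound of Lemma 7 holds for all $k$ current residuals. The number of other epochs in $I$ is at most
$$kH+kH(20L^2\vartheta|I|+5L)\le\epsilon|I|+6kHL.\tag{11}$$

**Step 2: regret in a good epoch.** For $z\in\mathbb R^k$, feed independent bits with means $\psi(z_1),\dots,\psi(z_k)$ into the truth table of $h$. Let $\Psi_a(z)$ be the probability that the output is $a$. This is a periodic trigonometric polynomial with values in $[0,1]$ and frequencies in $\mathcal T^k$. Its coefficient norm is therefore at most $|\mathcal T|^k\le2^{D/2}$.

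Define $\pi(x)\in\Delta_K$ by $\pi_a(x)=\Psi_a(z_1(x),\dots,z_k(x))$, with the functions $z_i$ from Step 1. By (2) and (10),
$$\nu_j\big(1-\pi_{h(x)}(x)\big)\le3k\epsilon.$$
Apply Lemma 3 to each $\Psi_a$, with $U=V^I_j$. This yields a function $y^\star$ in the convex hull of the experts such that
$$\nu_j(\|y^\star-\pi\|)\le10K2^{-J}\le\epsilon.$$

The vector $\hat\ell_t$ has at most one nonzero entry, and that entry lies in $[0,1]$. Hence $F_t$ is convex and $2$-Lipschitz, and $\langle\hat\ell_t,p_t\rangle\le F_t(y_t)$. Counting the dictionary gives $|\mathcal D_j|\le M^{\mathrm{poly}}$ and $\ln|\mathcal D_j|\le A$. By (B3) and convexity, the regret against $y^\star$ for the losses $F_t$ is at most
$$4KA\sqrt{N\ln(2K|\mathcal D_j|)/2}\le\epsilon N.$$
Summing over the charged rounds of the epoch, we obtain
$$\sum_t\big(\langle\hat\ell_t,p_t\rangle-\hat\ell_t(h(X_t))\big)\le(\epsilon+2\epsilon+3k\epsilon)N\le6k\epsilon N.\tag{12}$$
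In any other epoch, this sum is at most $N$.

**Step 3: summing over epochs.** Let $\mathcal C$ be the set of charged rounds. Discard the final incomplete epoch, and the at most $S_T$ epochs within which the comparator switches. The remaining epochs form at most $S_T+1$ intervals, each with a constant comparator. By (11) and (12),
$$\sum_{t\in\mathcal C}\big(\langle\hat\ell_t,p_t\rangle-\hat\ell_t(h_t(X_t))\big)\le7k\epsilon|\mathcal C|+7kHLN(S_T+1).$$

The truncation of $p_t$ removes mass at most $\delta/4$. So on every charged round,
$$\langle\hat\ell_t,p_t\rangle=\gamma\,p_t(a_t)/\bar p_t(a_t)\ge\gamma(1-\delta/4).$$
We also have $7k\epsilon=\gamma\delta/4$ and $(1-\delta/2)^{-1}\le1+\delta$. Therefore
$$|\mathcal C|\le\frac{1+\delta}\gamma\sum_{t\in\mathcal C}\hat\ell_t(h_t(X_t))+\frac{14kHLN}\gamma(S_T+1).\tag{13}$$

**Step 4: taking expectations.** Given $\mathcal H_{t-1}$, $X_t$ and $\ell_t$, the action $a=h_t(X_t)$ is fixed, and
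$$\mathbb E\big[\gamma^{-1}\mathbf 1\{t\in\mathcal C\}\hat\ell_t(a)\mid\mathcal H_{t-1},X_t,\ell_t\big]=\ell_t(a)\mathbf 1\{\bar p_t(a)>0\}\le\ell_t(a).$$
Moreover $\mathbb E|\mathcal C|=\mathbb E\sum_t\ell_t(a_t)$. The right side of (13) is nonnegative, and the failure event contributes at most one to $\mathbb E|\mathcal C|$. The theorem's inequality follows for any $\Gamma\ge1+14kHLN/\gamma$. This quantity is at most $A^C$, so (1) gives the stated value of $\Gamma$.

Each round updates $2K|\mathcal D_j|\le M^{\mathrm{poly}}$ weights. Each of the at most $T$ epochs runs Lemmas 2 and 6 and updates at most $T^2$ subspaces. The total time is $M^{\mathrm{poly}}$. ∎

### D.3 Proof of Theorem 2

Fix $\eta>0$ and put $\tilde h_1=h_1$. For $t\ge2$, keep $\tilde h_t=\tilde h_{t-1}$ if $\mathsf d(\tilde h_{t-1},h_t)\le\eta$, and otherwise set $\tilde h_t=h_t$. This sequence is predictable. By the triangle inequality, its expected number of switches is at most $P_T/\eta$.

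Since $\mathsf d(\tilde h_t,h_t)\le\eta$, its expected loss exceeds that of $(h_t)$ by at most $\eta T$. Theorem 1 gives the claimed inequality with additive term
$$2\eta T+\Gamma+\Gamma P_T/\eta.$$
Take $\eta=\sqrt{\Gamma P_T/T}$, or let $\eta$ tend to zero if $P_T=0$. ∎

### D.4 Proof of Corollary 3

We have $E\sqrt L\ln(2L)\le L/2+\mathrm{poly}(E)$. Hence $\Gamma\le\alpha T$ for some $T\le(2n/(\sigma\alpha))^{\mathrm{poly}}$.

Run Algorithm 1 on $T$ independent examples, and output the randomized policy used in a uniformly random round. That policy depends only on earlier rounds, so its expected loss on a fresh example is $T^{-1}\mathbb E\sum_t\ell_t(a_t)$. Theorem 1, applied to constant comparators, bounds this by $(1+\delta)\,\mathrm{opt}+\alpha$. ∎
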